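\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent {\textbf{Proof }}}{$\Box$ \medskip}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf On pure quantum correlated equilibria\\ of generic two-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entanglement is known to help in games built around a Bell test. What it can do without a mediator in an ordinary game of complete information depends on the pure quantum correlated equilibria, whose structure Wei and Zhang left as an open problem~\cite{WZ11}. We describe these equilibria, for two players, as matrix solutions of the complementarity problem that defines Nash equilibria. We then prove that every two-player game outside a set of measure zero has a pure two-qubit equilibrium whose outcome is not a mixture of Nash equilibria, with two exceptions: games with a unique Nash equilibrium, and games whose only equilibria are the three of a $2\times2$ coordination subgame. Neither exception can be removed. In particular, the conclusion holds with probability tending to $1$ for large square games with independent Gaussian or uniform payoffs. We also give an open set of $2\times3$ games in which two qubits yield a larger total payoff than any Nash equilibrium.
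\end{abstract}

\section{Introduction}
In a Nash equilibrium~\cite{Nas51} the players randomize independently. If they first observe a public random signal, they can use it to select one of several equilibria, and so realize any \emph{mixture} of Nash equilibria. Two computationally unbounded players cannot go further by exchanging classical messages before a game of complete information, because their choices are independent once the transcript is fixed; see~\cite{AH03}.

Aumann's correlated equilibria~\cite{Aum74} form a larger set, which often contains better outcomes. Their price is a mediator, who knows both recommendations and is trusted to keep each one from the other player. Cryptography can replace the mediator if the players are computationally bounded~\cite{DHR00}.

Zhang~\cite{Zha10} defined a quantum correlated equilibrium (QCE) as a shared state on which no local operation is profitable, and Wei and Zhang~\cite{WZ11} characterized QCEs by matrix inequalities. The outcomes of mixed QCEs are exactly the classical correlated equilibria~\cite{Zha10}, so quantum advice never improves on a trusted mediator. Accordingly, quantum advantages have mostly been sought in games of incomplete information, typically ones designed around a Bell test~\cite{LaM05,BL13,AFR16,WSW26}. But a mixed state can conceal a mediator, who holds its purification. A \emph{pure} state is correlated with no third party, and its natural classical competitor is the public signal. Deckelbaum~\cite{Dec11} proposed pure states for this reason. He showed that they cannot implement every correlated equilibrium, and obtained an advantage in an extensive game built on the GHZ test; see also~\cite{DL11}. Kerenidis and Zhang~\cite{KZ11} removed the mediator by quantum communication, but added a punishment stage to the game.

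Wei and Zhang asked whether their condition takes a simpler form for pure states. Behind this is a more basic question. For which strategic games can a pure state do something that a public signal cannot? One might expect a game with no questions, no types and no special algebraic structure to have no use for entanglement. We show that, for two players, having several Nash equilibria is almost always enough.

\begin{Thm}\label{thm: main}
For all $m,n\geq2$ there is a nonzero polynomial in the $2mn$ payoffs such that every two-player $m\times n$ game at which it does not vanish satisfies at least one of the following.
\begin{enumerate}
\item[(i)] The game has a unique Nash equilibrium.
\item[(ii)] It has exactly three Nash equilibria: two pure ones, in different rows and columns, and a mixed one supported on those two rows and columns.
\item[(iii)] There are a pure state of two qubits and local POVMs, forming an equilibrium against all local operations, whose outcome is not a mixture of Nash equilibria.
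\end{enumerate}
For each of (i) and (ii) there is a nonempty open set of $m\times n$ games of that type in which pure states of every finite dimension yield only mixtures of Nash equilibria.
\end{Thm}

Thus (iii) holds in almost every game with more than three Nash equilibria. To our knowledge, it was not previously known to hold on any open set of games. The theorem concerns outcome distributions, and the state is assumed to be given to the players. It provides no uniform distance from the mixtures, and does not say that payoffs improve in every game. They do improve on an open set of games: we give a version of Chicken with one extra column in which each player gets $32/7$, whereas any mixture of Nash equilibria leaves one player with at most $9/2$.

The proof starts by writing the equilibrium condition as a complementarity problem in matrices, in which the state no longer appears. Any two Nash equilibria give a diagonal $2\times2$ solution. If they have the same index, a degree argument forces noncommuting solutions to branch off from the diagonal ones. The new outcomes can be mixtures only if further Nash equilibria lie between the two. We show that a generic game with several equilibria can meet all these demands only in case (ii). The labels and the artificial equilibrium that we use are those of Lemke and Howson~\cite{LH64}, the index is a determinant orientation in the manner of Shapley~\cite{Sha74}, and the degree argument follows Krasnosel'skii's bifurcation principle~\cite{Kra64}.

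Section~\ref{sec: pre} fixes the model, and Section~\ref{sec: condition} gives the characterization. Section~\ref{sec: construction} constructs the two-qubit equilibria. Section~\ref{sec: generic} proves the first part of Theorem~\ref{thm: main}. Section~\ref{sec: gain} proves the second part and treats payoffs and random games. Section~\ref{sec: open} collects open problems.

\section{Definitions and notation}\label{sec: pre}
We write $A\succeq0$ and $A\succ0$ for positive semidefinite and positive definite matrices. If $A,B\succeq0$, then $\tr(AB)=0$ exactly when $AB=0$. The all-ones vector is $\one$, and products of vectors are taken entrywise unless a transpose is shown. For a finite set $L$ and $s\in\R^L$, we denote by $[s]$ the class of $s$ in the quotient $\R^L/\one$ by the constant vectors.

\subsection{Classical strategic games}
Player 1 picks a row $i\in[m]$ and Player 2 picks a column $j\in[n]$. Their payoffs are $a_{ij}$ and $b_{ij}$. Probability vectors $x,y$ form a \emph{Nash equilibrium} if there are numbers $u,v$ with
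\[
u\one-ay\geq0,\qquad v\one-b^Tx\geq0,\qquad x^T(u\one-ay)=y^T(v\one-b^Tx)=0.
\]
Its outcome is the distribution $xy^T$. A \emph{mixture of Nash equilibria} is a convex combination of such outcomes.

\subsection{Quantum strategic games}
\begin{Def}
Let $\ket{\psi}\in H_1\otimes H_2$ be a unit vector of finite dimension, and let $\{A_i\}$ and $\{B_j\}$ be POVMs on $H_1$ and $H_2$. Their \emph{outcome} is $p_{ij}=\bra{\psi}A_i\otimes B_j\ket{\psi}$. They form a \emph{pure QCE} if neither player can increase her expected payoff by using another POVM on her space.
\end{Def}
This is the model of~\cite{Dec11}. Since every local operation ends in a choice of strategy, POVMs cover all deviations. By Naimark dilation, a pure QCE is a pure state that is a QCE in the sense of~\cite{Zha10,WZ11} once each strategy may be listed several times.

We call a game \emph{tame} if the outcome of every pure QCE of Schmidt rank $2$ is a mixture of Nash equilibria. Our task is to show that a generic tame game is of type (i) or (ii).

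\section{Characterization of pure quantum correlated equilibria}\label{sec: condition}
We use the optimality condition for measurements of~\cite{Hol73,YKL75}, which is also the semidefinite duality behind~\cite{WZ11}. For Hermitian $R_i$, a POVM $\{E_i\}$ maximizes $\sum_i\tr(E_iR_i)$ if and only if some Hermitian $U$ satisfies $U\succeq R_i$ and $E_i(U-R_i)=0$ for all $i$. By a congruence, the same holds when $\sum_iE_i$ is prescribed to be any positive definite matrix.

\begin{Thm}\label{thm: char}
A distribution $p$ is the outcome of a pure QCE of Schmidt rank $d$ if and only if there are Hermitian $d\times d$ matrices $X_i,Y_j,U,V$ with $\sum_iX_i\succ0$, $\sum_jY_j\succ0$, $p_{ij}=\tr(X_iY_j)$, and
\begin{equation}\label{eq: lcp}
\begin{aligned}
&X_i\succeq0, && U-\textstyle\sum_ja_{ij}Y_j\succeq0, && X_i\big(U-\textstyle\sum_ja_{ij}Y_j\big)=0 &&(i\in[m]),\\
&Y_j\succeq0, && V-\textstyle\sum_ib_{ij}X_i\succeq0, && \big(V-\textstyle\sum_ib_{ij}X_i\big)Y_j=0 &&(j\in[n]).
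\end{aligned}
\end{equation}
\end{Thm}
\begin{proof}
Given $\bar X,\bar Y\succ0$ with $\tr(\bar X\bar Y)=1$, let $\ket{\psi}$ have coefficient matrix $\bar X^{1/2}\bar Y^{1/2}$. Every state of Schmidt rank $d$ has this form in its Schmidt bases, and only the compressions of the POVMs to the Schmidt supports matter. Put $X_i=\bar X^{1/2}A_i\bar X^{1/2}$ and $Y_j=\bar Y^{1/2}B_j^T\bar Y^{1/2}$. Then $p_{ij}=\tr(X_iY_j)$. The POVMs of Player 1 correspond to the decompositions of $\bar X$ into positive semidefinite summands, and those of Player 2 to the decompositions of $\bar Y$. The optimality conditions of the two players are exactly Eq.~\eqref{eq: lcp}.
\end{proof}

It is convenient to treat rows and columns alike. Let $\Lambda=[m]\sqcup[n]$ be the set of \emph{labels}, and consider the subspaces
\[
\cX=\{(x,\ v\one-b^Tx): x\in\R^m, v\in\R\},\qquad \cY=\{(u\one-ay,\ y): y\in\R^n, u\in\R\}
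\]
of $\R^\Lambda$. Their dimensions are $m+1$ and $n+1$.

\begin{Def}
A \emph{solution of size $d$} consists of $d\times d$ matrices $F_\gamma,G_\gamma\succeq0$ with $F_\gamma G_\gamma=0$ for all $\gamma\in\Lambda$, such that $(\tr(HF_\gamma))_\gamma\in\cX$ and $(\tr(HG_\gamma))_\gamma\in\cY$ for every Hermitian $H$. It is \emph{proper} if $\sum_{i\in[m]}F_i\succ0$ and $\sum_{j\in[n]}G_j\succ0$. We put $M_{\gamma\delta}=\tr(F_\gamma G_\delta)$.
\end{Def}
This is Eq.~\eqref{eq: lcp} with $F_i=X_i$ and $G_j=Y_j$. A proper solution therefore gives a pure QCE with outcome proportional to $[M_{ij}]_{i\in[m],j\in[n]}$.

A \emph{vertex} $P$ is a solution $(f^P,g^P)$ of size $1$ with $f^P,g^P\neq0$, each taken up to a positive factor. One vertex is the artificial equilibrium $O$, with $f^O=(0,\one)$ and $g^O=(\one,0)$. A vertex with $x=0$ or $y=0$ must be $O$, so the other vertices are exactly the Nash equilibria.

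\begin{Lem}\label{lem: mixture}
If the outcome of a proper solution is a mixture of Nash equilibria, then $M=\sum_R\theta_Rf^R(g^R)^T$, a finite sum over vertices with $\theta_R\geq0$ for $R\neq O$ and $\theta_O\in\R$.
\end{Lem}
\begin{proof}
Choose $\theta_R\geq0$ so that $M'=M-\sum_{R\neq O}\theta_Rf^R(g^R)^T$ vanishes on $[m]\times[n]$. The columns of $M'$ lie in $\cX$, its rows lie in $\cY$, and its diagonal is zero. For $i\in[m]$, row $i$ has $y$-part zero, so it is a multiple of $g^O$; as $M'_{ii}=0$, it vanishes. Likewise column $j$ vanishes for $j\in[n]$. Hence every column is a multiple of $f^O$ and every row is a multiple of $g^O$.
\end{proof}

\section{A construction from two vertices}\label{sec: construction}
Until the end of Section~\ref{sec: generic} we work under the following condition.
\begin{enumerate}
\item[(G1)] Any $m+1$ coordinates are linearly independent on $\cX$, and any $n+1$ coordinates are linearly independent on $\cY$.
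\end{enumerate}
For a vertex $P$, the vector $f^P$ then has at most $m$ zeros and $g^P$ has at most $n$. So the support $\sigma(P)$ of $f^P$ has exactly $n$ labels, $g^P$ is positive on the other $m$, and $\sigma(P)$ determines $P$.

\subsection{The index}
Fix distinct vertices $P,Q$ and partition the labels into
\[
L=\sigma(P)\setminus\sigma(Q),\quad L'=\sigma(Q)\setminus\sigma(P),\quad C=\sigma(P)\cap\sigma(Q),\quad C'=\Lambda\setminus(\sigma(P)\cup\sigma(Q)).
\]
The \emph{distance} of $P$ and $Q$ is $h=|L|=|L'|$, and they are \emph{neighbors} if $h=1$. A vertex $R\neq P,Q$ is \emph{between} them if $C\subseteq\sigma(R)\subseteq C\cup L\cup L'$. Its distances to $P$ and $Q$ then add up to $h$.

Multiplying a coordinate of $\cX$ or of $\cY$ by a positive number merely rescales the solutions. When discussing the pair $P,Q$ we use the scaling in which
\[
f^P=g^Q=\one\ \text{ on } L,\qquad f^Q=g^P=\one\ \text{ on } L'.
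\]
Let $\cX_0\subseteq\cX$ consist of the vectors vanishing on $C'$, and $\cY_0\subseteq\cY$ of those vanishing on $C$. Both have dimension $h+1$, and their elements are determined by the coordinates in $L\cup L'$. By (G1), the restriction maps from $\cX_0$ to $\R^L/\one$ and to $\R^{L'}/\one$ are onto, and both have kernel spanned by $f^P,f^Q$. The same applies to $\cY_0$. So there are isomorphisms $\Phi,\Psi:\R^L/\one\to\R^{L'}/\one$ such that, on $L\cup L'$,
\[
\cX_0=\{(s,t):\Phi[s]=[t]\},\qquad \cY_0=\{(s,t):\Psi[s]=[t]\}.
\]
We put $T_{PQ}=\Phi^{-1}\Psi$, an operator on a space of dimension $h-1$.

Fix basis matrices of $\cX$ and $\cY$, with rows indexed by $\Lambda$, and let $\chi$ and $\chi'$ denote their maximal minors on ordered lists of labels. For a vertex $P$, list $\sigma=\sigma(P)$ and its complement $Z$ in any order, pick $\alpha\in\sigma$ and $\beta\in Z$, and define
\[
\ind(P)=\sgn(Z,\sigma)\cdot\sgn\chi(Z,\alpha)\cdot\sgn\chi'(\sigma,\beta),
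\]
where the first factor is the sign of a permutation of $\Lambda$. The orders do not matter. Neither do $\alpha$ and $\beta$, since $\chi(Z,\cdot)$ and $\chi'(\sigma,\cdot)$ are nonzero multiples of $f^P$ and $g^P$.

\begin{Lem}\label{lem: index}
We have $\sgn\det(-T_{PQ})=-\ind(P)\ind(Q)$. In particular, neighbors have opposite indices, and if $P,Q$ have the same index, then $\det(\lambda-T_{PQ})$ changes sign on $\lambda>0$.
\end{Lem}
\begin{proof}
Write $L=(\alpha_1,\ldots,\alpha_h)$ and $L'=(\beta_1,\ldots,\beta_h)$, and let $z_\gamma$ be the coordinate functionals on $\cX_0$. Use $z_{\alpha_k}-z_{\alpha_h}$ and $z_{\beta_k}-z_{\beta_h}$, for $k<h$, as coordinates on the two quotients. Then
\begin{align*}
z_{\beta_1}\wedge\cdots\wedge z_{\beta_h}\wedge z_{\alpha_h}
&=\Big(\bigwedge_{k<h}(z_{\beta_k}-z_{\beta_h})\Big)\wedge z_{\beta_h}\wedge z_{\alpha_h}\\
&=\det\Phi\cdot\Big(\bigwedge_{k<h}(z_{\alpha_k}-z_{\alpha_h})\Big)\wedge z_{\beta_h}\wedge z_{\alpha_h}
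=-\det\Phi\cdot z_{\alpha_1}\wedge\cdots\wedge z_{\alpha_h}\wedge z_{\beta_h}.
\end{align*}
Thus $\chi(C',L',\alpha_h)=-\det\Phi\cdot\chi(C',L,\beta_h)$, and similarly $\chi'(C,L',\alpha_h)=-\det\Psi\cdot\chi'(C,L,\beta_h)$. The lists $(C',L',C,L)$ and $(C',L,C,L')$ differ by $h$ transpositions. Therefore
\[
\ind(P)\ind(Q)=(-1)^h\sgn(\det\Phi\det\Psi)=-\sgn\det(-T_{PQ}).
\]
For $h=1$ the determinant is $1$. For the last claim, note that $\det(\lambda-T_{PQ})>0$ for large $\lambda$.
\end{proof}

\subsection{A change of sign: equilibria on two qubits}
For a vector $\xi$, let $D(\xi)$ be the matrix with entries $(\xi_\gamma-\xi_\delta)^2$. Such matrices also appear in~\cite{Zha10}, as distributions generated by two qubits. For $R$ between $P$ and $Q$, let $N_R$ be the pair consisting of the $L\times L$ and $L'\times L'$ blocks of $f^R(g^R)^T$. Let $\cN_{PQ}$ be the linear span of these $N_R$.

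\begin{Thm}\label{thm: branch}
Suppose that (G1) holds and that $\det(\lambda-T_{PQ})$ changes sign on $\lambda>0$. Then there are proper real solutions of size $2$, indexed by a sequence $\epsilon\to0$, such that the $L\times L$ and $L'\times L'$ blocks of $\epsilon^{-2}M$ converge to $(D(\xi),\lambda D(\eta))$. Here $[\xi]\neq0$ is an eigenvector of $T_{PQ}$ with eigenvalue $\lambda>0$, and $[\eta]=\Phi[\xi]$. If the game is tame, then
\begin{equation}\label{eq: span}
(D(\xi),\lambda D(\eta))\in\cN_{PQ}.
\end{equation}
\end{Thm}
\begin{proof}
Write $T=T_{PQ}$, and choose $0<\lambda_0<\lambda_1$ at which $\det(\lambda-T)$ has opposite signs. Let $\xi\in\R^L$ be a unit vector of sum zero, and let $\eta\in\R^{L'}$ have sum zero. Put
\[
u_\alpha=(1,\epsilon\xi_\alpha)^T\quad(\alpha\in L),\qquad u_\beta=(\epsilon\eta_\beta,1)^T\quad(\beta\in L').
\]
The three entries of the matrices $c_\gamma u_\gamma u_\gamma^T$, viewed as vectors indexed by $\gamma\in L\cup L'$, lie in $\cX_0$ if
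\begin{equation}\label{eq: branch}
\Phi[c_L]=\epsilon^2[c_{L'}\eta^2],\qquad \epsilon^2\Phi[c_L\xi^2]=[c_{L'}],\qquad \Phi[c_L\xi]=[c_{L'}\eta].
\end{equation}
Require $c_L$ to have mean $1$ and $c_{L'}$ to have mean $\lambda>0$. At $\epsilon=0$, Eq.~\eqref{eq: branch} has the unique solution $c_L=\one$, $c_{L'}=\lambda\one$, $[\eta]=\Phi[\xi]/\lambda$. Its Jacobian in the unknowns $[c_L],[c_{L'}],[\eta]$ is block triangular and invertible there. As long as $(\xi,\lambda)$ stays in a compact set, the implicit function theorem gives, for all small $\epsilon$, a solution that is continuous in $(\epsilon,\xi,\lambda)$ and has $c>0$. Denote its last component by $\eta_\Phi(\epsilon,\xi,\lambda)$, and define $\eta_\Psi$ in the same way from $\Psi$.

We want the two systems to use the same vectors $u_\gamma$. Consider
\[
H_{\epsilon,\lambda}(\xi)=[\eta_\Phi(\epsilon,\xi,1)-\eta_\Psi(\epsilon,\xi,\lambda)],\qquad\text{so that}\quad H_{0,\lambda}(\xi)=\lambda^{-1}\Phi(\lambda-T)[\xi].
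\]
For small $\epsilon$, the maps $H_{\epsilon,\lambda_0}$ and $H_{\epsilon,\lambda_1}$ send the sphere $S^{h-2}$ to $\R^{h-1}\setminus\{0\}$, one with degree $1$ and the other with degree $-1$. Hence $H_{\epsilon,\lambda}(\xi)=0$ for some $\xi$ and some $\lambda\in[\lambda_0,\lambda_1]$. (For $h=2$ this is the intermediate value theorem.) Take a sequence $\epsilon\to0$ along which these $\xi$ and $\lambda$ converge. In the limit, $T[\xi]=\lambda[\xi]$ and $[\eta]=\Phi[\xi]$.

Let $c$ and $c'$ be the weights of the two systems, and let $J$ be the rotation by $90^\circ$. Set
\[
F_\gamma=c_\gamma u_\gamma u_\gamma^T,\qquad G_\gamma=c'_\gamma Ju_\gamma u_\gamma^TJ^T\qquad(\gamma\in L\cup L'),
\]
so that $F_\gamma G_\gamma=0$. The entries of $F$ and $G$ lie in $\cX_0$ and $\cY_0$, which extends them to all labels. On $C$ we have $G_\gamma=0$ and $F_\gamma\to\diag(f^P_\gamma,f^Q_\gamma)\succ0$. On $C'$ we have $F_\gamma=0$ and $G_\gamma\to\diag(\lambda g^P_\gamma,g^Q_\gamma)\succ0$. So $(F,G)$ is a solution for small $\epsilon$.

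It is proper. If $P,Q\neq O$, the two sums in question have positive definite limits. If one of $P,Q$ is $O$, then one of $L,L'$ consists of rows and the other of columns. The vectors $u_\gamma$ on either set span $\R^2$, because $\xi$ and $\eta$ are not constant. The limit of the blocks follows from $M_{\gamma\delta}=c_\gamma c'_\delta\det(u_\gamma,u_\delta)^2$.

Now let the game be tame, and expand $M$ as in Lemma~\ref{lem: mixture}. For $\gamma\in C'$, row $\gamma$ of $M$ vanishes. Its entries at the labels $j\in[n]$, where $g^O$ is zero, show that $f^R_\gamma=0$ whenever $R\neq O$ and $\theta_R>0$. The remaining entries then give $\theta_Of^O_\gamma=0$. In the same way, $\theta_Rg^R_\gamma=0$ for all $R$ and all $\gamma\in C$. So only $P$, $Q$ and vertices between them occur. Since $P$ and $Q$ contribute nothing to the two blocks, the blocks of $\epsilon^{-2}M$ lie in $\cN_{PQ}$, and so does their limit.
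\end{proof}

\begin{Cor}\label{cor: two}
In a tame game satisfying (G1), any two vertices of the same index have at least two vertices between them.
\end{Cor}
\begin{proof}
By Lemma~\ref{lem: index}, Eq.~\eqref{eq: span} holds. The matrix $D(\xi)$ is symmetric and nonzero. Since $f^R$ and $g^R$ have disjoint supports, it is not a multiple of a block of a single $N_R$.
\end{proof}

\section{Generic games}\label{sec: generic}
Corollary~\ref{cor: two} will force the vertices of a tame game to form squares. Squares may combine into cubes, as they do in the $3\times3$ coordination game. Opposite vertices of a cube have opposite indices, so there we need another source of positive eigenvalues.

\subsection{Cubes}
\begin{Lem}\label{lem: neighbors}
If $\sigma(P)-\alpha+\beta$ and $\sigma(P)-\alpha'+\beta'$ are the label sets of two different neighbors of $P$, then $\alpha\neq\alpha'$ and $\beta\neq\beta'$.
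\end{Lem}
\begin{proof}
Each $f^R$ spans an extreme ray of the cone of nonnegative vectors in $\cX$, since it is determined by its zeros. If $\beta=\beta'$, three such rays lie in the plane of vectors of $\cX$ supported in $\sigma(P)+\beta$, which is impossible. For $\alpha=\alpha'$, use $\cY$.
\end{proof}

Given three disjoint pairs of labels, a \emph{transversal} is a set $L$ with one label from each pair; $L'$ denotes the complementary transversal. A \emph{cube} is a set of eight vertices with label sets $C\sqcup L$, where $C$ is fixed and $L$ runs over the transversals. If $P,Q$ are opposite vertices of a cube, a vertex between them is a neighbor of one of them. By Lemma~\ref{lem: neighbors} there are at most six such vertices, so they are exactly the rest of the cube.

The four opposite pairs share the spaces $\cX_0$ and $\cY_0$, which have codimension $2$ in $\R^6$. Write their equations as $\sum_\gamma z_\gamma w_\gamma=0$ and $\sum_\gamma z_\gamma w'_\gamma=0$, with $w_\gamma,w'_\gamma\in\R^2$. By (G1), the $w_\gamma$ are pairwise independent, as are the $w'_\gamma$. On each transversal $L$, both triples of vectors have a linear dependence with positive coefficients. So there is an invertible linear map $K_L$, unique up to a positive factor, that sends $w_\gamma$ to a positive multiple of $w'_\gamma$ for every $\gamma\in L$.

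In the scaling of the pair $P,Q$, the map $\phi_L[s]=\sum_{\gamma\in L}s_\gamma w_\gamma$ is an isomorphism from $\R^L/\one$ to $\R^2$, and its analogue for $w'$ is $K_L\phi_L$. Hence $\Phi=-\phi_{L'}^{-1}\phi_L$ and, up to a positive factor,
\begin{equation}\label{eq: gale}
T_{PQ}=\phi_L^{-1}K_{L'}^{-1}K_L\phi_L.
\end{equation}

\begin{Lem}\label{lem: cube}
Every cube has opposite vertices $P,Q$ such that both eigenvalues of $T_{PQ}$ are real and positive.
\end{Lem}
\begin{proof}
Let $z_1,z_2,z_3$ be the vectors $w_\gamma$ of a transversal, with indices modulo $3$. The three numbers $\det(z_k,z_{k+1})$ have the same sign. Changing one label leaves one of them unchanged, so the sign is the same for all transversals. After a reflection we may take it to be positive, and likewise for $w'$. Then $\det K_L>0$ for all $L$.

We first show that $S=K_{L'}^{-1}K_L$ has no negative eigenvalue. Let $L=\{\alpha_1,\alpha_2,\alpha_3\}$ and $L'=\{\beta_1,\beta_2,\beta_3\}$. The three rays through the vectors $-w_{\beta_k}$ cut the plane into the open sectors
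\[
\Omega_k=\{z:\det(w_{\beta_{k-1}},z)>0,\ \det(z,w_{\beta_{k+1}})>0\}.
\]
The signs for $w$ give $w_{\alpha_k}\in\Omega_k$, and those for $w'$ give $Sw_{\alpha_k}\in\Omega_k$. A line through the origin misses some $\Omega_k$, so every nonzero linear functional $\ell$ has constant sign on some $\Omega_k$. Thus $\ell S$ is never a negative multiple of $\ell$.

It remains to find a real eigenvalue. For transversals $L,\tilde L$ consider the quadratic form $q_{L,\tilde L}(z)=\det(K_{\tilde L}z,K_Lz)$. If no $K_{L'}^{-1}K_L$ has a real eigenvalue, then each $q_{L,L'}$ is definite, say of sign $\tau(L)$. Evaluating it at $w_\gamma$ gives
\[
\sgn\det(w'_\gamma,K_Lw_\gamma)=\tau(L)\qquad(\gamma\in L').
\]
There are four transversals of which any two share exactly one label. Two of these, $L$ and $\tilde L$, have the same sign $\tau$. The value $q_{L,\tilde L}(w_\gamma)$ is zero at the shared label, has sign $\tau$ for $\gamma\in\tilde L\setminus L$, and has sign $-\tau$ for $\gamma\in L\setminus\tilde L$. So, for each of the three pairs of labels, $q_{L,\tilde L}$ has a zero on the segment joining the two vectors of that pair. These three zeros are pairwise independent, by the first paragraph. A nonzero quadratic form on $\R^2$ has no three such zeros.
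\end{proof}

\subsection{The genericity conditions}
We need two conditions besides (G1).
\begin{enumerate}
\item[(G2)] For distinct vertices $P,R$ and distinct $\gamma,\delta\in\sigma(P)\cap\sigma(R)$, we have $f^P_\gamma f^R_\delta\neq f^P_\delta f^R_\gamma$.
\item[(G3)] For opposite vertices $P,Q$ of a cube, $T_{PQ}$ has distinct eigenvalues, and Eq.~\eqref{eq: span} fails for every real eigenvector $[\xi]$, with $[\eta]=\Phi[\xi]$, and every real $\lambda$.
\end{enumerate}

\begin{Lem}\label{lem: dense}
The games satisfying (G1), (G2) and (G3) are dense.
\end{Lem}
\begin{proof}
The conditions make sense for any subspaces $\cX,\cY\subseteq\R^\Lambda$ of dimensions $m+1$ and $n+1$, and are unaffected by positive rescaling of coordinates. A subspace close to the space $\cX$ of a game has the form $\{(x,vc-\tilde b^Tx)\}$ with $c$ close to $\one$ and $\tilde b$ close to $b$. Dividing coordinate $j$ by $c_j$ makes it the space of a nearby game. The same is true of $\cY$. It therefore suffices to prove that the conditions hold almost surely when $\cX$ and $\cY$ have independent Gaussian basis matrices.

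This is clear for (G1). A failure of (G2) means that $\chi(Z,\gamma)\chi(\tilde Z,\delta)=\chi(Z,\delta)\chi(\tilde Z,\gamma)$ for two different $m$-sets $Z,\tilde Z$ and distinct $\gamma,\delta\notin Z\cup\tilde Z$. Given the other rows of the basis matrix, this is almost surely a nontrivial linear equation in row $\gamma$.

For (G3), fix the label sets. The restrictions of $\cX_0$ and $\cY_0$ to the six labels are independent, rotation invariant, $4$-dimensional subspaces of $\R^6$. So we must show that the bad values of $(w,w')$ form a null set in $\R^{24}$. Without any assumption on signs, $K_L$ is defined up to a scalar by sending the line of $w_\gamma$ to the line of $w'_\gamma$ for $\gamma\in L$. Given $w$, the maps $K_L$ and $K_{L'}$ are independent and have densities as projective maps. So, almost surely, $K_{L'}^{-1}K_L$ has distinct eigenvalues and has no $w_\gamma$ as an eigenvector.

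Suppose $z=\phi_L[\xi]$ is a real eigenvector. Rotate the two planes so that $z$ and $K_Lz$ are vertical, and write $w_\gamma=\rho_\gamma(1,t_\gamma)$ and $w'_\gamma=\rho'_\gamma(1,t'_\gamma)$. Both $K_L$ and $K_{L'}$ preserve the vertical direction. Hence $t'$ is an affine function of $t$ on $L$, and another affine function of $t$ on $L'$. This describes $(w,w')$ smoothly by $24$ parameters: two angles, twelve factors $\rho_\gamma,\rho'_\gamma$, six numbers $t_\gamma$, and four affine coefficients. We show that, outside a proper algebraic set of parameters, the eight elements
\[
(D(\xi),0),\qquad (0,D(\eta)),\qquad N_R\quad(R\text{ between }P\text{ and }Q)
\]
are linearly independent. The image of the excluded set is null in $\R^{24}$, so this will finish the proof.

Linear independence survives rescaling the coordinates by $\rho$ and $\rho'$. After that rescaling, the element of $\cX_0$ supported on three labels with parameters $t_1,t_2,t_3$ is $(t_2-t_3,\,t_3-t_1,\,t_1-t_2)$, and similarly for $\cY_0$ with $t'$. Let $r=(r_1,r_2,r_3)$ be this vector for $L$. On $L$, both $f^P$ and $g^Q$ are proportional to $r$. That $z$ is vertical means $\sum_kr_k\xi_k=0$, so $\xi$ is an affine function of $t$. For $\{k,l,j\}=\{1,2,3\}$, the $(k,l)$ entry of the rescaled $D(\xi)$ is therefore proportional to
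\[
r_kr_l(t_k-t_l)^2=(r_1r_2r_3)\,r_j.
\]
The sum of row $k$ is proportional to $-r_k$, and so is nonzero. Since $\phi_{L'}[\eta]=-z$, the row sums of the rescaled $D(\eta)$ are nonzero too.

Now add a constant $s$ to $t'$ on $L'$, and let $s\to\infty$. The two matrices just computed and the vectors $f^R$ do not change. For each of the six $R$, the support of $g^R$ has two labels $\gamma,\delta$ in one of $L,L'$, and $g^R/s$ tends to $\pm(e_\gamma-e_\delta)$, a difference of basis vectors. On that same set, $f^R$ is supported on the third label. So $N_R/s$ tends to a nonzero element supported in a single row of one block, with row sum zero. The six vertices give six different rows. The eight elements are thus independent in the limit, and some $8\times8$ minor is a nonzero polynomial in the parameters.
\end{proof}

\subsection{Proof of the first part of Theorem~\ref{thm: main}}
Consider a tame game with at least two Nash equilibria that satisfies (G1), (G2) and (G3). We show that it is of type (ii). Join neighboring vertices by edges.

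\medskip\noindent\emph{Step 1: squares close up.} Let two vertices at distance $2$ have the same index. By Corollary~\ref{cor: two} and Lemma~\ref{lem: neighbors}, exactly two vertices lie between them, and the four form a cycle. This applies to any two neighbors of a vertex $P$. If their label sets are $\sigma(P)-\alpha_1+\beta_1$ and $\sigma(P)-\alpha_2+\beta_2$, Lemma~\ref{lem: neighbors} forces the fourth label set to be $\sigma(P)-\alpha_1-\alpha_2+\beta_1+\beta_2$.

\medskip\noindent\emph{Step 2: no vertex has three neighbors.} Suppose that $P$ has neighbors $P_1,P_2,P_3$. Step 1 produces the vertices $P_{12},P_{13},P_{23}$ that combine two of the three exchanges. Applied to the neighbors $P_{12},P_{13}$ of $P_1$, it produces the vertex that combines all three. So there is a cube. By Lemma~\ref{lem: cube} and (G3), the operator of some opposite pair has two distinct positive eigenvalues. Theorem~\ref{thm: branch} then gives Eq.~\eqref{eq: span}, contradicting (G3). Every component of the graph is therefore a point, an edge or a $4$-cycle.

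\medskip\noindent\emph{Step 3: the graph is a single $4$-cycle.} Suppose not. Then two vertices in different components have the same index. Indeed, a $4$-cycle contains both indices. If there is no $4$-cycle, then any two vertices of the same index will do, and such a pair exists because there are at least three vertices, counting $O$. Choose such a pair $P,Q$ at minimum distance $h$. By Lemma~\ref{lem: index} and Step 1, $h\geq3$.

Every vertex between $P$ and $Q$ has the opposite index, since otherwise minimality would put it in the components of both. Two such vertices $R,R'$ are at distance at most $h$. If their distance were smaller, they would be opposite vertices of a $4$-cycle. Its other two vertices lie between $R$ and $R'$ and have the index of $P$, so they could only be $P$ and $Q$, which is impossible. Hence $\sigma(R)$ and $\sigma(R')$ are complementary on $L\cup L'$. No three sets are pairwise complementary, so by Corollary~\ref{cor: two} exactly two vertices $R,R'$ lie between $P$ and $Q$.

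The sets $L_1=L\cap\sigma(R)$ and $L_2=L\cap\sigma(R')$ are nonempty and partition $L$. As $h\geq3$, we may assume that $|L_1|\geq2$. By Lemma~\ref{lem: index} and Eq.~\eqref{eq: span}, $D(\xi)$ is a combination of the $L\times L$ blocks of $N_R$ and $N_{R'}$. These are supported on $L_1\times L_2$ and $L_2\times L_1$. So $\xi$ is constant on each of $L_1$ and $L_2$, and $D(\xi)$ is a nonzero constant on $L_1\times L_2$. Then $f^R$ is constant on $L_1$, as is $f^P$. This contradicts (G2).

\medskip
The $4$-cycle contains $O$, whose label set is $[n]$. Its neighbors have label sets $[n]-j+i$ and $[n]-j'+i'$, with $i\neq i'$ and $j\neq j'$. These are the pure equilibria $(i,j)$ and $(i',j')$, and the fourth vertex is supported on $\{i,i'\}\times\{j,j'\}$. The game is of type (ii).

Finally, consider the set of all tame games that are of neither type (i) nor type (ii). A mixture needs at most $mn$ Nash equilibria, so by Theorem~\ref{thm: char} this set is defined by a first-order formula over the reals. It is therefore semialgebraic. By Lemma~\ref{lem: dense} and the argument above, it has empty interior. Such a set lies in the zero set of a nonzero polynomial~\cite{BCR98}. \hfill$\Box$

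\section{The exceptions, the gain, and random games}\label{sec: gain}
We first show that the exceptions are needed. The commutation argument below is familiar from synchronous nonlocal games~\cite{PSS16}.

\begin{Thm}\label{thm: 2x2}
In a $2\times2$ game with two strict pure Nash equilibria, the outcome of every pure QCE is a mixture of Nash equilibria.
\end{Thm}
\begin{proof}
Adding constants to the columns of $a$ and the rows of $b$ changes no incentives. So we may take $a=\diag(a_1,a_2)$ and $b=\diag(b_1,b_2)$ with positive entries. The Nash outcomes are proportional to $1/(b_ia_j)$ on $S\times S$, for $S=\{1\},\{2\},\{1,2\}$.

In Eq.~\eqref{eq: lcp} we have $2V\succeq b_1X_1+b_2X_2\succ0$. Multiply $X_i$ and $V$ on both sides by $V^{-1/2}$, and $Y_j$ and $U$ by $V^{1/2}$. This preserves Eq.~\eqref{eq: lcp} and the outcome, and makes $V=I$. Put $\Pi_i=b_iX_i\preceq I$ and $Z_i=a_iY_i$. The equations read $Z_i=\Pi_iZ_i=\Pi_iU$, so $\Pi_i$ commutes with $U$. The numbers
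\[
t_{ij}=b_ia_jp_{ij}=\tr(\Pi_iZ_j)=\tr(\Pi_i\Pi_jU)
\]
are therefore symmetric, and $0\leq t_{ij}\leq\tr Z_j=t_{jj}$. Hence $t$ is $t_{12}$ times the all-ones matrix plus a nonnegative diagonal matrix, which expresses $p$ as a mixture.
\end{proof}

A strictly dominated strategy is never played in a QCE. Indeed, for a dominated row $i$ we have $U-\sum_ja_{ij}Y_j\succ0$, and so $X_i=0$. Adding strictly dominated strategies to the games of Theorem~\ref{thm: 2x2}, or to a $1\times1$ game, gives the two open sets in Theorem~\ref{thm: main} and completes its proof.

One undominated extra column is enough to produce a gain in payoff.

\begin{Thm}
There is a nonempty open set of $2\times3$ games in which a pure QCE on two qubits has a larger total payoff than every mixture of Nash equilibria.
\end{Thm}
\begin{proof}
Add a third column to the game of Chicken:
\[
\begin{array}{c|ccc}
 & 1 & 2 & 3\\ \hline
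1 & (6,6) & (2,7) & (0,\ 6.6)\\
2 & (7,2) & (0,0) & (1,\ 1.2)
\end{array}
\]
The best reply of Player 2 is column 1 for $x_1\leq4/7$, column 3 for $4/7\leq x_1\leq3/4$, and column 2 for $x_1\geq3/4$. Player 1 prefers row 1 against column 2 and row 2 against the others. So there are three Nash equilibria, with payoffs $(2,7)$, $(7,2)$ and $(2/3,21/4)$. The total payoff of a mixture is at most $9$.

Subtract $6$ from the first column of $a$ and from the first row of $b$. Let $\Pi_1,\Pi_2$ project onto two lines of $\R^2$ at an angle of $60^\circ$, and take
\[
X_1=\Pi_1,\quad X_2=\Pi_2/2,\qquad Y_1=\Pi_2,\quad Y_2=\Pi_1/2,\quad Y_3=0,\qquad U=V=I.
\]
In Eq.~\eqref{eq: lcp}, each multiple of $\Pi_k$ is paired with $I-\Pi_k$. The remaining inequality is $I-0.6(\Pi_1+\Pi_2)\succeq0$, which holds strictly since $\|\Pi_1+\Pi_2\|=3/2$. The outcome is $(p_{11},p_{12},p_{21},p_{22})=(4,8,8,1)/21$, and each player gets $32/7>9/2$.

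For a nearby game, again subtract constants to make the entries $(1,1)$ and $(2,2)$ zero, and adjust the four multiples of the $\Pi_k$ accordingly. The strict inequality persists, and the payoffs vary continuously. The largest total payoff of a Nash equilibrium is upper semicontinuous in the game, so the gap persists too.
\end{proof}

In this example no ancilla is needed. The players measure
\[
\big(2\ket{11}+\sqrt8\,\ket{12}+\sqrt8\,\ket{21}+\ket{22}\big)/\sqrt{21}
\]
in the computational basis, so this state is a QCE in the original sense of~\cite{Zha10,WZ11}.

Lastly, large random games avoid both exceptions. We count equilibria with small supports through convex hulls, following B\'ar\'any, Vempala and Vetta~\cite{BVV07}.

\begin{Cor}
Let the $2n^2$ payoffs of an $n\times n$ game be independent, and either all standard Gaussian or all uniform on $[0,1]$. Then (iii) holds with probability tending to $1$ as $n\to\infty$.
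\end{Cor}
\begin{proof}
For a pair $J$ of columns, consider the convex hull of the $n$ points $(a_{ij})_{j\in J}\in\R^2$. Let $E_J$ be the set of pairs of rows that form an edge with a positive outer normal. Define $E'_I$ from $b$ in the same way. Let $W$ count the $(I,J)$ with $I\in E_J$ and $J\in E'_I$; each of them is the support of a Nash equilibrium. By symmetry, $\nu=\Ex|E_J|$ is a quarter of the expected number of edges of the hull, which tends to infinity~\cite{RS63}. Also $\Ex W=\nu^2$.

For fixed $J,J'$ with $|J\cap J'|=s$, let $\mu_{rs}$ be the expected number of $(I,I')\in E_J\times E_{J'}$ with $|I\cap I'|=r$. Exchangeability and the independence of $a$ and $b$ give $\Ex W^2=\sum_{r,s=0}^2\mu_{rs}\mu_{sr}$.

The rows used by $E_J$ are Pareto maximal. If the rows are sorted in decreasing order of one column of $J$, the $k$-th is Pareto maximal with probability $1/k$, independently for different $k$. So every $\mu_{rs}$ is $O(\log^2n)$. When $s=0$ the sets $E_J,E_{J'}$ are independent, which gives $\mu_{00}\leq\nu^2$ and $\mu_{10},\mu_{20}=O(\nu^2/n)$. When $s=1$, sorting by the shared column shows that the expected number of rows used by both sets is at most $\sum_k k^{-2}$. Each row lies on at most two edges of a hull, so $\mu_{11},\mu_{21}=O(1)$ and $\mu_{12}\leq2\nu$. Finally $\mu_{22}=\nu$. Thus $W$ has variance $O(\nu^2)$, and $W\geq4$ with probability tending to $1$. Now apply Theorem~\ref{thm: main}.
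\end{proof}

\section{Open problems}\label{sec: open}
\begin{enumerate}
\item The equilibria of Theorem~\ref{thm: branch} are found close to diagonal solutions. How far do the branches extend, and in which games do they raise the total payoff?
\item Theorem~\ref{thm: main} does not say that all games of types (i) and (ii) are tame. Which of them are?
\item Is there an open set of games in which no bound on the Schmidt rank, even with a public signal, suffices to obtain all outcomes of pure QCEs?
\item Our states need not be maximally entangled. Deckelbaum~\cite{Dec11} asked what EPR pairs alone can implement. In a generic game, do they give anything other than mixtures of Nash equilibria?
\end{enumerate}

\end{document}
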